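\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem,fullpage,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Bp}{\mathbb{B}_+}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf On the Sample Complexity of Weakly Convex Stochastic Composite Optimization Under a General Modulus of Smoothness}
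\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many samples are needed, independently of the dimension, to make the gradient of the Moreau envelope of a stochastic composite objective smaller than $\eps$. The regularizer is convex and known. Each loss is weakly convex, and its subgradients have a prescribed concave modulus of continuity. We give upper and lower bounds that agree up to logarithmic factors when $\eps$ is small and the modulus satisfies a nondegeneracy condition. The upper bound is attained by an inexact multilevel model-based algorithm. The lower bound covers all estimators with full access to the sampled losses, and uses constrained instances of exponentially large dimension. For Lipschitz, weakly convex losses with $\nu$-H\"older gradients, the complexity is $\eps^{-\max\{3,\,4/(1+\nu)\}}$ up to logarithmic factors. Thus every $\nu>0$ improves the exponent $4$ of nonsmooth model-based minimization, and the exponent $3$ of smooth problems is reached already at $\nu=1/3$.
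\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \phi(x)\triangleq F(x)+r(x),\qquad F(x)\triangleq\E_{s\sim P}[f(x;s)],\tag{ComOpt}
\end{equation}
in which $r$ is a known convex regularizer and $P$ is available through independent samples. Each loss $f(\cdot;s)$ is $\rho$-weakly convex, meaning that $f(\cdot;s)+\frac\rho2\nm{\cdot}^2$ is convex. Two sample bounds for finding an $\eps$-stationary point are familiar: $O(\eps^{-4})$ for Lipschitz losses, and $O(\eps^{-3})$ for losses that also have Lipschitz gradients. Many losses lie between these classes. An example is the robust regression loss $\nm{c(x;s)}^p$ with $1<p<2$, where the residual $c$ is bounded and has a bounded Lipschitz Jacobian. We determine how the sample complexity passes from one bound to the other. For this example, $O(\eps^{-3})$ samples turn out to suffice whenever $p>4/3$.

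\subsection{Motivation and Related Works}
\paragraph*{Rates of model-based algorithms.}
The stochastic model-based framework \cite{DR,DD} contains the subgradient, prox-linear and proximal point methods. For $L$-Lipschitz losses and initial gap $\Delta$, Davis and Drusvyatskiy \cite{DD} proved the bound $O(\rho\Delta L^2\eps^{-4})$. Bao, Yuan and Zhu \cite{BYZ} added variable preconditioners and inexact subproblem solutions, and worked under local Lipschitz conditions. Their general rate has the same exponent. This raises the question behind the present paper: which properties of the losses permit a better rate, and how accurately must the subproblems be solved to obtain it?

If the losses also have $H$-Lipschitz gradients, variance reduction gives a leading term $H\Delta L\eps^{-3}$ \cite{SPIDER,SNVRG}. This bound does not improve when $\rho\ll H$. Minibatch proximal methods for nonconvex problems are studied in \cite{WS} and, in connection with variance reduction, in \cite{Tilt}. The geometric mean $\sqrt{\rho H}$ appears in deterministic and finite-sum complexity bounds \cite{CDHSa,LY,ZG}. We are not aware of an earlier characterization of the sample complexity for general pairs $(\rho,H)$, or for weakly convex losses with H\"older gradients.

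\paragraph*{Lower bounds.}
Arjevani et al.\ \cite{Arj} proved bounds of order $\eps^{-4}$ and $\eps^{-3}$ for stochastic gradient oracles. Recent work treats weakly convex objectives with exact oracles \cite{LP}, individually smooth finite sums \cite{PTJ}, and repeated queries to a sampled loss \cite{Chen}. These results concern local queries. A proximal step with a sample-dependent preconditioner can use much more information, so we let the estimator see each sampled function in full. This is the global oracle of Foster et al.\ \cite{Foster}, who analyzed the convex case and raised the nonconvex one; see also \cite{Arora}.

\paragraph*{Origins of the techniques.}
Our algorithm combines the control variates of \cite{SVRG}, nested or tree-structured gradient estimates \cite{SNVRG,AFKT,Arora}, and the sample allocation of multilevel Monte Carlo \cite{Giles}. Its analysis uses a weakly convex version of the cocoercivity inequality for H\"older gradients \cite{YZ}. The lower bound uses a chain whose noise is concentrated at its front, as in \cite{CDHSb,Arj}. It also uses the fingerprinting principle that an accurate estimate must be correlated with many samples \cite{BUV,DSSUV,Attias}, applied repeatedly in the spirit of \cite{HU}.

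\subsection{Contributions}
Let $\omega$ be the modulus of continuity of the subgradients of the losses. For $0<\eps<\sqrt{\rho\Delta}$, define
\begin{equation}\label{eq:J}
J(R)\triangleq\min\Big\{\omega(R),\ \inf_{t>0}\Big[\omega(t)+\frac{\rho R^2}{t}\Big]\Big\},
\qquad
\cN(\eps)\triangleq\frac{\Delta}{\eps^3}\max_{\eps/\rho\le R\le\Delta/\eps}\frac{J(R)^2}{R}.
\end{equation}
Informally, a descent path of slope $\eps$ consists of $\Delta/(\eps R)$ pieces of length $R$. The sample subgradients change by about $J(R)$ along each piece, and estimating the mean change costs $J(R)^2/\eps^2$ samples. We prove that the worst scale $R$ determines the complexity.
\begin{itemize}
\item An inexact multilevel model-based algorithm uses $\cN(\eps)$ samples, up to a logarithmic factor and additive terms of order $\eps^{-2}$ (Theorem~\ref{thm:upper}). The losses need not be differentiable or Lipschitz, and the subproblem tolerance is constant.
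\item For small $\eps$ and $\omega(\sqrt{\Delta/\rho})\ge\sqrt{\rho\Delta}$, no estimator improves on this by more than logarithmic factors, uniformly over dimensions and convex regularizers (Theorem~\ref{thm:lower}).
\item The resulting complexities have a phase transition at the H\"older exponent $1/3$. For smooth losses they depend on $\sqrt{\rho H}$ in place of $H$ (Table~\ref{tab}).
\end{itemize}

\begin{table}[htbp]
\centering
\caption{Dimension-free sample complexity for small $\eps$, up to logarithmic factors (Corollary~\ref{cor}). The cost $\sigma_0^2/\eps^2$ of estimating the initial subgradient is to be added.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Modulus $\omega(t)$ & Parameters & Sample complexity\\
\midrule
$\min\{t^\nu,1\}$ & $\rho=\Delta=1$, $0\le\nu\le1$ & $\eps^{-\max\{3,\,4/(1+\nu)\}}$\\
$t^\nu$ & $\rho=\Delta=1$, $0\le\nu\le1$ & $\eps^{-\max\{3,\,4/(1+\nu),\,2+2\nu\}}$\\
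$\min\{Ht,L\}$ & $H\ge\rho$, $L^2\ge\rho\Delta$ & $\Delta\min\{\sqrt{\rho H}L\eps^{-3},\ \rho L^2\eps^{-4},\ \rho H\Delta\eps^{-4}\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations and Blanket Assumptions}
The letters $c$ and $C$, when used as constants, are positive and absolute, and may change between occurrences. We write $\partial$ for the subdifferential of a weakly convex function and $N_X$ for the normal cone of a convex set $X$. The initial point is $x_0=0$.

\begin{assumption}\label{as:wc}
The function $r$ is proper, closed and convex. Every $f(\cdot;s)\colon\R^d\to\R$ is $\rho$-weakly convex, where $\rho>0$, and every $f(x;\cdot)$ is integrable. Moreover, $\phi(x_0)-\inf\phi\le\Delta<\infty$.
\end{assumption}

\begin{assumption}\label{as:mod}
There is a concave nondecreasing function $\omega\colon\R_+\to\R_+$, not identically zero, such that for all $x,y,s$,
\[
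\nm{g-g'}\le\omega(\nm{x-y})\quad\text{whenever } g\in\partial f(x;s),\ g'\in\partial f(y;s).
\]
A jointly measurable selection $g(x;s)\in\partial f(x;s)$ is given. With $\bar g(x)\triangleq\E[g(x;s)]$, it satisfies $\E\nm{g(x_0;s)-\bar g(x_0)}^2\le\sigma_0^2$.
\end{assumption}

We allow $\omega(0)>0$, so nonsmooth $L$-Lipschitz losses are covered with $\omega\equiv2L$ and $\sigma_0=L$. We also allow unbounded $\omega$, and the variance is restricted at $x_0$ only. The modulus is uniform in the location, however, so Assumption~\ref{as:mod} does not cover every locally Lipschitz loss considered in \cite{BYZ}.

Concavity gives $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. Replacing $t$ by $\lambda t$ in \eqref{eq:J} then gives
\begin{equation}\label{eq:Jscale}
0<J(R)\le J(\lambda R)\le\lambda J(R)\qquad(R>0,\ \lambda\ge1).
\end{equation}

\begin{assumption}\label{as:model}
The model functions $f_y(x;s)$ are measurable, convex in $x$, and satisfy
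\[
f(y;s)+\ip{g(y;s),x-y}\le f_y(x;s)\le f(x;s)+\tfrac\rho2\nm{x-y}^2\quad\text{for all }x,y,s.
\]
\end{assumption}

Both sides are themselves admissible models, and give subgradient and proximal point steps respectively. Assumption~\ref{as:model} therefore places no further restriction on the problem.

For $z\in\R^d$, let $p(z)$ be the minimizer and $e_\phi(z)$ the minimum of the $\rho$-strongly convex function $\phi+\rho\nm{\cdot-z}^2$. Thus $e_\phi$ is the Moreau envelope with parameter $1/(2\rho)$, and $\nabla e_\phi(z)=2\rho(z-p(z))\in\partial\phi(p(z))$ \cite{DD}. For $y,z\in\dom r$, set
\[
\cE_z(y)\triangleq\phi(y)+\rho\nm{y-z}^2-e_\phi(z),\qquad \cG(z)\triangleq\cE_z(z).
\]
Strong convexity yields
\begin{equation}\label{eq:gap}
\cE_z(y)\ge\tfrac\rho2\nm{y-p(z)}^2,\qquad \nm{\nabla e_\phi(z)}^2\le8\rho\,\cG(z).
\end{equation}

Given $0<\eps<\sqrt{\rho\Delta}$, Algorithm~\ref{alg} uses the following parameters, where $0\le l<n$:
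\begin{gather*}
n=\lceil\log_2(\rho\Delta/\eps^2)\rceil,\quad K=2^n,\quad R_l=2^l\eps/\rho,\quad J_l=J(R_l),\quad \Sigma=\textstyle\sum_{l<n}2^{-l/2}J_l,\\
m_l=\lceil128\,\Sigma\,2^{l/2}J_l/\eps^2\rceil,\quad
\mu=\lceil160J_0^2/\eps^2\rceil,\quad \alpha=((1+\mu)\rho)^{-1},\quad q=10(\mu+2).
\end{gather*}

\begin{algorithm}[htbp]
\caption{Inexact Multilevel Stochastic Model-Based Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Let $v_0$ be the average of $g(x_0;s)$ over $1+\lceil\sigma_0^2/\eps^2\rceil$ samples.
\For{$k=0,\dots,K-1$}
\State If $k\ge1$, let $2^l$ be the largest power of $2$ dividing $k$, draw $m_l$ fresh samples, and set
\[v_k=v_{k-2^l}+\frac1{m_l}\sum_{i=1}^{m_l}\big[g(x_k;s_i)-g(x_{k-2^l};s_i)\big].\]
\State Set $y_0=x_k$.
\For{$t=1,\dots,q$}
\State Draw a fresh sample $s_t$ and choose $y_t$ measurably with $\dist(0,\partial\Phi_t(y_t))\le\eps$, where
\[\Phi_t(y)=f_{y_{t-1}}(y;s_t)+\ip{v_k-g(x_k;s_t),y}+r(y)+\rho\nm{y-x_k}^2+\frac{\nm{y-y_{t-1}}^2}{2\alpha}.\]
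\EndFor
\State Set $x_{k+1}=(y_1+\dots+y_q)/q$.
\EndFor
\State \textbf{Output}: $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Inexact Multilevel Model-Based Algorithm}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:wc}--\ref{as:model} hold and let $0<\eps<\sqrt{\rho\Delta}$. The output of Algorithm~\ref{alg} satisfies
\[
\E[\phi(\hat x)-e_\phi(\hat x)]\le11\eps^2/\rho\qquad\text{and}\qquad\E\nm{\nabla e_\phi(\hat x)}^2\le88\eps^2 .
\]
The number of samples used is at most
\begin{equation}\label{eq:count}
C\bigg[\frac{\sigma_0^2+\rho\Delta}{\eps^2}+\frac{\Delta}{\eps^3}\Big(\sum_{l<n}\frac{J(R_l)}{\sqrt{R_l}}\Big)^2\bigg]
\le C\Big[\frac{\sigma_0^2+\rho\Delta}{\eps^2}+n^2\cN(\eps)\Big].
\end{equation}
\end{theorem}

\begin{remark}
With the linear model, each sample costs two subgradient evaluations and at most one proximal mapping of $r$. Hence \eqref{eq:count} also bounds the first-order oracle complexity. The stopping rule is a subgradient criterion of the type (SCC) in \cite{BYZ}.
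\end{remark}

\paragraph*{Proof of Theorem~\ref{thm:upper}.}
Put $\delta\triangleq\eps^2/\rho$, $w_k\triangleq v_k-\bar g(x_k)$ and $V(y,z)\triangleq\E_s\nm{g(y;s)-g(z;s)}^2$. The direct estimate $V(y,z)\le\omega(\nm{y-z})^2$ is too weak for our purpose. The first claim replaces $\omega$ by $J$, at the cost of function values that will telescope. The second describes one inner loop. Both are proved in Appendix~\ref{app:A}.

\begin{claim}\label{cl:var}
Under Assumptions~\ref{as:wc} and \ref{as:mod}, for all $y,z\in\dom r$ and $R>0$,
\[
V(y,z)\le8J(R)^2\Big(2+\frac{\cE_z(y)+\cG(z)}{\rho R^2}\Big).
\]
\end{claim}

\begin{claim}\label{cl:inner}
In the setting of Theorem~\ref{thm:upper}, the variables $\cG(x_k)$, $\nm{x_{k+1}-x_k}^2$ and $\nm{w_k}^2$ are integrable, and
\[
\E[\cE_{x_k}(x_{k+1})]\le\E\big[\tfrac14\cG(x_k)+2\delta+2\nm{w_k}^2/\rho\big].
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
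Define the finite quantities
\[
\mathsf S=\rho\sum_{k<K}\E\nm{x_{k+1}-x_k}^2,\qquad
\mathsf G=\sum_{k<K}\E[\cG(x_k)],\qquad
\mathsf W=\frac1\rho\sum_{k<K}\E\nm{w_k}^2 .
\]

\underline{\textit{Step 1: descent.}} By definition,
\begin{equation}\label{eq:identity}
\rho\nm{x_{k+1}-x_k}^2+\cG(x_k)=\phi(x_k)-\phi(x_{k+1})+\cE_{x_k}(x_{k+1}).
\end{equation}
Summing and applying Claim~\ref{cl:inner}, we obtain
\begin{equation}\label{eq:descent}
\mathsf S+\tfrac34\mathsf G\le\Delta+2K\delta+2\mathsf W .
\end{equation}

\underline{\textit{Step 2: estimation error.}} Let $k$ be an odd multiple of $2^l$. Given the past, $w_k-w_{k-2^l}$ has mean zero and second moment at most $V(x_{k-2^l},x_k)/m_l$. When the recursion for $w_i$ is unrolled, this increment occurs exactly for $k\le i<k+2^l$. Since $\E\nm{w_0}^2\le\eps^2$, orthogonality of the increments gives
\[
\mathsf W\le K\delta+\sum_{l<n}\frac{2^l}{\rho m_l}\sum_{0<k<K,\ 2^l\mid k}\E[V(x_{k-2^l},x_k)].
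\]
Here we have added the nonnegative terms with even multiples of $2^l$. Apply Claim~\ref{cl:var} with $y=x_{k-2^l}$, $z=x_k$ and $R=R_l$, noting that $\rho R_l^2=4^l\delta$ and
\[
\cE_z(y)+\cG(z)=\phi(y)-\phi(z)+\rho\nm{y-z}^2+2\cG(z).
\]
For fixed $l$, the function values telescope to at most $\Delta$. By the Cauchy--Schwarz inequality, the expected distance terms sum to at most $2^l\mathsf S$. Therefore
\[
2^l\sum_k\E[V(x_{k-2^l},x_k)]\le8J_l^2\Big(2K+\frac{\Delta+2^l\mathsf S+2\mathsf G}{2^l\delta}\Big)
\le\frac{8J_l^2}{\delta}\big(2K\delta+\Delta+\mathsf S+2\mathsf G\big).
\]
The batch sizes satisfy $\sum_lJ_l^2/m_l\le\eps^2/128$, so
\begin{equation}\label{eq:W}
\mathsf W\le K\delta+\tfrac1{16}\big(2K\delta+\Delta+\mathsf S+2\mathsf G\big).
\end{equation}

\underline{\textit{Step 3: conclusion.}} Inequalities \eqref{eq:descent} and \eqref{eq:W} give $\frac12\mathsf G\le\frac98\Delta+\frac{17}4K\delta$. As $\Delta\le K\delta$, we have $\mathsf G\le11K\delta$. Both guarantees now follow from \eqref{eq:gap}. The number of samples is
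\[
1+\lceil\sigma_0^2/\eps^2\rceil+Kq+\sum_{l<n}2^{-l-1}Km_l\le C\big(\sigma_0^2/\eps^2+K+K\Sigma^2/\eps^2\big).
\]
This gives \eqref{eq:count}, because $K\le2\rho\Delta/\eps^2$, $2^{-l}=\eps/(\rho R_l)$ and $\eps/\rho\le R_l\le\Delta/\eps$.
\end{proof}

\section{Optimal Sample Complexity}\label{sec:lower}
An \emph{estimator} with $N$ samples is a measurable function of a random seed and of the functions $f(\cdot;s_i)$ and $g(\cdot;s_i)$, $1\le i\le N$. It may depend on $d$, $r$, $\rho$, $\omega$, $\sigma_0$, $\Delta$ and $\eps$. In particular, the algorithm of \cite{BYZ} is an estimator whenever its models, preconditioners and stepsizes are computed from these data. Let $N^*(\eps)$ be the least $N$ such that, for every $d$ and $r$, some estimator achieves $\E\nm{\nabla e_\phi(\hat x)}\le\eps$ on all problems satisfying Assumptions~\ref{as:wc} and \ref{as:mod}.

\subsection{Main Results}
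\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\eps<\sqrt{\rho\Delta}$, write $\cN=\cN(\eps)$, and suppose that
\begin{equation}\label{eq:nondeg}
\omega\big(\sqrt{\Delta/\rho}\big)\ge\sqrt{\rho\Delta}\qquad\text{and}\qquad \rho\Delta/\eps^2\ge(C\log(2+\cN))^C .
\end{equation}
Then
\[
\frac{c\sigma_0^2}{\eps^2}+\frac{\cN}{(C\log(2+\cN))^C}\ \le\ N^*(\eps)\ \le\ \frac{C\sigma_0^2}{\eps^2}+C\cN\log^2(2+\cN).
\]
The lower bound holds already for continuously differentiable losses, with $r$ the indicator function of a compact convex set.
\end{theorem}

The first condition in \eqref{eq:nondeg} says that $\omega$ admits a quadratic of curvature $\rho$ up to height of order $\Delta$. For fixed $\rho,\Delta,\omega$, the second holds for all small $\eps$, since $\cN(\eps)$ grows polynomially in $1/\eps$. The dimension of the hard instances is exponential in a power of $\cN$.

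\begin{corollary}\label{cor}
For the moduli and parameters in Table~\ref{tab}, and all $\eps$ satisfying the second condition in \eqref{eq:nondeg}, $N^*(\eps)$ equals $\sigma_0^2/\eps^2$ plus the listed quantity, up to a factor polylogarithmic in that quantity. The upper bound has no logarithmic factor in the third row, or in the first row when $\nu\ne1/3$ (with a constant depending on $\nu$).
\end{corollary}

\begin{proof}
The first condition in \eqref{eq:nondeg} holds in each row. For $\omega(t)=\min\{Ht^\nu,L\}$ with $L\le\infty$, balancing the two terms in \eqref{eq:J} shows that $J(R)$ is within a factor $2$ of
\[
\min\big\{L,\ HR^\nu,\ H^{1/(1+\nu)}(\rho R^2)^{\nu/(1+\nu)}\big\}.
\]
In the first two rows, $J(R)^2/R$ is therefore of order $R^{(3\nu-1)/(1+\nu)}$ for $R\le1$. For $R\ge1$, it is of order $R^{-1}$ in the first row and $R^{2\nu-1}$ in the second. In the third row it is of order $\min\{\rho HR,L^2/R\}$. Maximizing over $R\in[\eps/\rho,\Delta/\eps]$ gives the table. In the cases named in the last assertion, the terms of the sum in \eqref{eq:count} decay geometrically away from the largest one, up to constant factors.
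\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:lower}.}
We rescale the following family. Its parameter $\Lambda$ trades negative curvature, of order $\Lambda$, against positive curvature, of order $\sigma^2/\Lambda$, without changing the number of samples required.

\begin{claim}\label{cl:family}
Let $T\ge1$ be an integer, $2\le\Lambda\le\sigma$, and $\kappa\ge(C\log(T\sigma))^C$ for a sufficiently large $C$. There are a compact convex set $X\ni0$ and a family of distributions of $C^1$ losses such that:
\begin{enumerate}
\item All losses are $\kappa\Lambda$-weakly convex and have the same unit gradient at $0$. With $t=\nm{x-y}$, they satisfy
\[
\nm{\nabla f(x;s)-\nabla f(y;s)}\le\kappa\min\{t,\sqrt T\}+\kappa\sigma\min\{1,\sigma t/\Lambda\}.
\]
\item Every member of the family satisfies $F(0)-\min_XF\le\kappa T$.
\item For every estimator with $N<T\sigma^2/25$ samples, there is a member for which the following holds with probability at least $9/10$: no $x\in X$ with $\dist(0,\nabla F(x)+N_X(x))\le1/\kappa$ lies within distance $1/10$ of the output.
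\end{enumerate}
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q=\rho\Delta/\eps^2$. By concavity and \eqref{eq:nondeg},
\begin{equation}\label{eq:omegalow}
\omega(t)\ge\min\{\rho t,\sqrt{\rho\Delta}\}\quad\text{for all }t\ge0.
\end{equation}
Hence $J(\sqrt{\Delta/\rho})\ge\sqrt{\rho\Delta}$ and $\cN\ge Q^{3/2}$. By \eqref{eq:Jscale}, $\cN(\eps/10)\le10^4\cN$. The upper bound follows from Theorem~\ref{thm:upper} with accuracy $\eps/10$.

\underline{\textit{Step 1: the initial variance.}} Let $d=1$, let $r$ be the indicator of $[-8\eps/\rho,8\eps/\rho]$, and let $f(x;s)=sx$, where $s$ is normal with variance $\sigma_0^2$ and mean $\pm8\eps$. The initial gap is $64\eps^2/\rho\le\Delta$. If $x\,\E[s]\ge0$, then $|e_\phi'(x)|\ge8\eps$. A successful estimator thus tests the sign of the mean with error at most $1/8$. Pinsker's inequality gives $N^*(\eps)\ge c\sigma_0^2/\eps^2$.

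\underline{\textit{Step 2: choice of scale.}} Let $\kappa\ge2$ be polylogarithmic in $2+\cN$ and admissible in Claim~\ref{cl:family} for all $T,\sigma\le\cN$. Let $R_*$ attain the maximum in \eqref{eq:J}. Then
\[
\sqrt Q\le\cN/Q\le J(R_*)^2/\eps^2\le\cN.
\]
Set $R=\max\{\eps/\rho,R_*/(16\kappa^4)\}$ and $J=J(R)$. By \eqref{eq:Jscale},
\begin{equation}\label{eq:Rchoice}
J\ge\frac{J(R_*)}{16\kappa^4},\qquad \frac{J^2}{R}\ge\frac{J(R_*)^2}{16\kappa^4R_*}.
\end{equation}
Choose
\[
T=\Big\lfloor\frac{\Delta}{16\kappa^4\eps R}\Big\rfloor,\qquad
\sigma=\frac{J}{8\kappa^2\eps},\qquad
\Lambda=\min\Big\{\sigma,\frac{4\rho R}{\eps}\Big\},\qquad \ell=8\kappa^2R .
\]
By \eqref{eq:nondeg} we may assume $Q\ge(256\kappa^6)^4$. Then $1\le T\le\cN$ and $2\le\Lambda\le\sigma\le\cN$. Replace each loss in Claim~\ref{cl:family} by $2\kappa\eps\ell f(x/\ell;s)$, and let $r$ be the indicator of $\ell X$.

\underline{\textit{Step 3: the assumptions.}} The rescaled losses are weakly convex with constant $2\kappa^2\eps\Lambda/\ell\le\rho$. The initial variance is zero, and the initial gap is at most $2\kappa^2\eps\ell T\le\Delta$. Gradients at distance $t$ differ by at most
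\[
2\kappa^2\eps\min\{t/\ell,\sqrt T\}+\tfrac14J\min\{1,t/t_1\},\qquad t_1\triangleq\Lambda\ell/\sigma .
\]
Since $R\ge\eps/\rho$, the first term is at most $\frac12\min\{\rho t,\sqrt{\rho\Delta}\}\le\frac12\omega(t)$ by \eqref{eq:omegalow}. For the second, observe that $t_1\ge t_0\triangleq\min\{R,2\rho R^2/J\}$. Definition \eqref{eq:J} gives $\omega(R)\ge J$ and $\omega(2\rho R^2/J)\ge J/2$. Thus $\omega(t)\ge\frac12J\min\{1,t/t_0\}$ by concavity, and the second term is also at most $\frac12\omega(t)$. Assumptions~\ref{as:wc} and \ref{as:mod} hold.

\underline{\textit{Step 4: conclusion.}} Suppose $\nm{\nabla e_\phi(\hat x)}\le2\eps$. Then $\dist(0,\partial\phi(p(\hat x)))\le2\eps$ and $\nm{\hat x-p(\hat x)}\le\eps/\rho\le\ell/10$. Hence $p(\hat x)/\ell$ is a point of the kind excluded in Claim~\ref{cl:family}(iii). For $N<T\sigma^2/25$, some member of the family therefore has $\E\nm{\nabla e_\phi(\hat x)}\ge1.8\eps$. Finally, \eqref{eq:Rchoice} gives $T\sigma^2/25\ge c\cN/\kappa^{12}$. Averaging this bound with that of Step 1 completes the proof.
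\end{proof}

\begin{remark}
The rescaled gradients at $0$ have norm $2\kappa\eps\le\sqrt{\rho\Delta}$. If $\omega\le L$, the losses of Step 2 are thus $2L$-Lipschitz. The exponent in the first row of Table~\ref{tab} is therefore also optimal within the class of Lipschitz losses.
\end{remark}

\subsection{Construction of the Hard Family}\label{sec:construction}
Each node of a tree of depth $T$ hides a direction. To move to a valid child, one must name a sign vector correlated with this direction, together with the value of the correlation. A sign vector found from the data is atypical for about $\sigma^2$ samples, and those samples reveal nothing below the child. The losses force every approximate stationary point to put mass on valid leaves.

The notation of this subsection and Appendix~\ref{app:B} is independent of that of Algorithm~\ref{alg}. Let $\tau=1/(400T^2)$ and $D=\lceil C_0(T\sigma)^8\rceil$, where $C_0$ is a large absolute constant.

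\paragraph*{The tree.}
Equip $\R^n$ with $\ip{b,v}=\frac1n\sum_ib_iv_i$, the induced norm $\nm{\cdot}$, and $\nm v_1=\frac1n\sum_i|v_i|$. For some $n=2^K\le(2D+2)^4$ there is a subspace $\mathsf V\subset\R^n$ of dimension $D+1$ with
\begin{equation}\label{eq:khin}
\nm v_1\ge\nm v/\sqrt3\qquad(v\in\mathsf V).
\end{equation}
To obtain it, evaluate a random polynomial of degree at most $3$ at $D+1$ distinct points of a field of characteristic $2$, and keep one bit of each value. This gives four-wise independent signs on a uniform probability space of size $n$. Let $\mathsf V$ be their span. Its unit vectors have fourth moment at most $3$, and H\"older's inequality gives \eqref{eq:khin}.

A \emph{label} is a pair $(b,\theta)$ with $b\in\{\pm1\}^n$ and $\theta\in\tau\mathbb Z\cap[\frac14,2]$. A \emph{node} of depth $|a|=j\le T$ is a sequence $a=((b_1,\theta_1),\dots,(b_j,\theta_j))$. Its prefixes are $a_0=\varnothing,\dots,a_j=a$, and its children are written $(a,b,\theta)$. Independently for each node, draw a Haar-distributed orthonormal basis $v_a,w_{a,1},\dots,w_{a,D}$ of $\mathsf V$. Each realization of these bases defines one member of the family.

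A sample $s$ is uniform on $\{1,\dots,D\}$. Put $Y_{a,s}=v_a+\sigma w_{a,s}$ and
\[
\dev(a)=\max_{1\le i\le|a|}|\ip{b_i,v_{a_{i-1}}}-\theta_i|,\qquad
\dev_s(a)=\max_{1\le i\le|a|}|\ip{b_i,Y_{a_{i-1},s}}-\theta_i|,
\]
both equal to $0$ at the root. Call $a$ \emph{valid} if $\dev(a)\le(2|a|+2)\tau$, and \emph{strictly valid} if $\dev(a)\le2|a|\tau$. Define
\begin{gather*}
\alpha_s(a)=\mathbf 1\{\dev_s(a)\le(2|a|+1)\tau\},\qquad
\beta_s(a)=\mathbf 1\{\dev_s(a)\le(2T+3)\tau\},\\
\gamma_s(a,b,\theta)=\beta_s(a)\,\mathbf 1\{|\ip{b,Y_{a,s}}-\theta|\le2\tau\}.
\end{gather*}
A bar denotes the average over $s$. Bessel's inequality gives $\sum_s\ip{b,w_{a,s}}^2\le1$. For a fixed node, the fraction of $s$ with $\sigma|\ip{b_i,w_{a_{i-1},s}}|>\tau$ for some $i$ is thus at most $T\sigma^2/(D\tau^2)\le0.01$. Consequently, for every realization of the bases:
\begin{enumerate}[label=(T\arabic*)]
\item $\bar\alpha(a)\le0.01$ if $a$ is not valid, and $\bar\alpha(a)\ge0.99$ if $a$ is strictly valid.
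\item If $a$ is valid, then $\bar\beta(a)\ge0.99$. Each of its children with $|\ip{b,v_a}-\theta|\le\tau$ is strictly valid and has $\bar\gamma(a,b,\theta)\ge0.99$.
\item $\sum_\theta\gamma_s(a,b,\theta)\le5$ for all $s,a,b$, by the spacing of the grid.
\end{enumerate}

\paragraph*{A rounding function.}
Let $\Bp$ denote the nonnegative part of a standard Euclidean unit ball. Let $I$ range over the dyadic intervals of $[n]=\{1,\dots,n\}$, with halves $I',I''$ and weights $p_I=|I|/n$, so that $\sum_Ip_I=K+1$. Let $Z$ consist of all $z=(c,(\xi_I)_I)$ with $c\in[-1,1]^n$ and $\xi_I\in\Bp\subset\R^{\{\pm1\}^I}$. We use the Euclidean norm
\[
\nm z^2=\nm c^2+\sum_Ip_I\nm{\xi_I}^2,
\]
whose square is at most $K+2$ on $Z$. Let $A_I(c)$ be the diagonal matrix with entries $1+|I|^{-1}\sum_{i\in I}b_ic_i$, indexed by $b\in\{\pm1\}^I$. Let $o_I$ be the unit vector with equal positive entries. With $M=50000(K+1)$, set
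\[
\Psi(z)=\sum_Ip_I\Big[\frac M2\ip{\xi_I,A_I(c)\xi_I}+\ip{\xi_I,\ o_I+\xi_{I'}\otimes\xi_{I''}}\Big],
\]
omitting the tensor product when $|I|=1$. Stationarity of $\Psi$ will make the squared entries of $\xi_{[n]}$ a distribution on sign vectors that approximate $c$.

\paragraph*{The losses.}
The decision variable is $x=(u_a,\zeta_a)_a$, where $u_a\in\R$, $\zeta_a$ lies in the ambient space of $Z$, and $\nm x^2=\sum_a(u_a^2+\nm{\zeta_a}^2)$. Write $u^j=(u_a)_{|a|=j}$. Denote the $c$-component of $\zeta_a$ by $\zeta_a^c$, and the entries of its $\xi_{[n]}$-component by $\zeta_{a,b}$. The set
\[
X=\{x:\ u^j\in\Bp\text{ for }0\le j\le T,\ \ \zeta_a\in u_aZ\text{ for all }a\}
\]
is compact and convex, and does not depend on the bases. On $X$, let $\mathcal P(x)=\sum_au_a^2\Psi(\zeta_a/u_a)$, where terms with $u_a=0$ vanish. Appendix~\ref{app:reg} fixes a $C^{1,1}$ extension of $\mathcal P$ to the whole space. Let $W=200M(K+1)$ and $B=C_1W$ for a large absolute constant $C_1$, and put
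\[
U_s(x)=u_\varnothing+\mathcal P(x)+\frac B2\sum_a(2\alpha_s(a)-1)u_a^2+\sum_{|a|<T}\sum_{b,\theta}\gamma_s(a,b,\theta)\,\zeta_{a,b}\,u_{(a,b,\theta)} .
\]
Fix a $C^2$ function $\chi\colon\R\to[-1,1]$ equal to $1$ on $(-\infty,2]$ and to $-1$ on $[3,\infty)$. Define
\begin{gather*}
m_j=\sum_{i\ge j}\nm{u^i}^2,\qquad \Gamma(x)_a=\chi(m_{|a|})u_a,\qquad (L_sx)_a=\beta_s(a)\ip{\zeta_a^c,Y_{a,s}},\\
h(y)=\max_{\pi\in3\Bp}\big\{\ip{\pi,y}-\tfrac12\nm\pi^2\big\},\qquad
\Theta_s(x)=\Lambda\big[h(\Gamma(x)-L_sx/\Lambda)-h(\Gamma(x))\big].
\end{gather*}
The loss is
\begin{equation}\label{eq:loss}
f(x;s)=W\Theta_s(x)-\frac12\Big[1+\chi\Big(\frac{\nm x^2}{(K+3)(T+1)}\Big)\Big]U_s(x).
\end{equation}
It equals $W\Theta_s-U_s$ near $X$. The next three lemmas are proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:reg}
The losses \eqref{eq:loss} satisfy assertions (i) and (ii) of Claim~\ref{cl:family}.
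\end{lemma}

\begin{lemma}\label{lem:stat}
Let $\eta=1/(4000\sqrt{K+3})$. For every realization of the bases and every $x\in X$ with $\dist(0,\nabla F(x)+N_X(x))\le\eta$,
\[
\sum_{|a|=T,\ a\text{ valid}}u_a^2\ge\frac1{10}.
\]
\end{lemma}

\begin{lemma}\label{lem:info}
Fix a set $S$ of at most $N<T\sigma^2/25$ sample indices. The losses $f(\cdot;s)$, $s\in S$, are functions of $\mathcal D=(\beta_s(a)Y_{a,s})_{a,\,s\in S}$. Every node $a$ of depth $T$ satisfies $\mathbb P(a\text{ is valid}\mid\mathcal D)\le10^{-3}$ almost surely.
\end{lemma}

\begin{proof}[Proof of Claim~\ref{cl:family}]
Only (iii) remains. Since $K\le C\log(T\sigma)$, we have $1/\kappa\le\eta$. Let $\hat u$ be the projection onto $\Bp$ of the block $u^T$ of the output, and let $\hat\mu=\sum_{a\text{ valid}}\hat u_a^2$. Condition on the seed and the sample indices, which are independent of the bases. Lemma~\ref{lem:info} gives $\E[\hat\mu]\le10^{-3}$. If a point as in (iii) lies within $1/10$ of the output, Lemma~\ref{lem:stat} gives $\hat\mu\ge(\sqrt{0.1}-0.1)^2>1/25$. This event has probability at most $1/40$ on average over the bases, and hence for some realization of them.
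\end{proof}

\section{Conclusion}
For weakly convex losses with a concave modulus of smoothness, and under \eqref{eq:nondeg}, the dimension-free sample complexity of \eqref{eq:P} is $\sigma_0^2/\eps^2+\cN(\eps)$ up to logarithmic factors. Linear models with multilevel control variates attain it. Better models and preconditioners computed from the losses therefore cannot improve the worst-case exponent. Our results leave open whether the lower bound holds for every such modulus with $r\equiv0$ or in polynomial dimension, and what the exact logarithmic factors are, in particular at $\nu=1/3$.

\appendix
\section{Proofs for the Results in Section~\ref{sec:upper}}\label{app:A}

\subsection{Proof of Claim~\ref{cl:var}}
\underline{\textit{Step 1: a single loss.}} Fix $f=f(\cdot;s)$, points $y,p$, and subgradients $g\in\partial f(y)$, $g'\in\partial f(p)$. By weak convexity,
\[
E_s\triangleq f(y)-f(p)-\ip{g',y-p}+\rho\nm{y-p}^2\ge\tfrac\rho2\nm{y-p}^2 .
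\]
For a vector $h$ of norm $t>0$, weak convexity at $p$ and the nonsmooth mean value theorem give
\[
f(p)+\ip{g',y+h-p}-\tfrac\rho2\nm{y+h-p}^2\le f(y+h)\le f(y)+\ip{g,h}+t\omega(t).
\]
Choose $h$ in the direction of $g'-g$ and use $\frac12\nm{y+h-p}^2\le\nm{y-p}^2+t^2$. This yields
\[
\nm{g-g'}\le\omega(t)+E_s/t+\rho t.
\]
Let $R'=\max\{R,\sqrt{E_s/\rho}\}$. For $t\le R'$, we obtain $\nm{g-g'}\le2[\omega(t)+\rho R'^2/t]$. We also have $\nm{g-g'}\le\omega(\sqrt2R')\le2\omega(R')$, which implies the same bound for $t\ge R'$. Hence $\nm{g-g'}\le2J(R')$, and \eqref{eq:Jscale} gives
\begin{equation}\label{eq:coco}
\nm{g-g'}^2\le4J(R)^2\big(1+E_s/(\rho R^2)\big).
\end{equation}

\underline{\textit{Step 2: averaging.}} Let $p=p(z)$. There is $g^*\in\partial F(p)$ with $2\rho(z-p)-g^*\in\partial r(p)$. For finite integrable convex functions, every subgradient of the expectation is the expectation of a measurable selection of subgradients \cite{Bert}. Applied to $f(\cdot;s)+\frac\rho2\nm\cdot^2$, this gives $g'(s)\in\partial f(p;s)$ with mean $g^*$. With this choice, convexity of $r$ gives
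\[
\E[E_s]\le\phi(y)-\phi(p)-2\rho\ip{z-p,y-p}+\rho\nm{y-p}^2=\cE_z(y).
\]
Thus \eqref{eq:coco} yields $\E\nm{g(y;s)-g'(s)}^2\le4J(R)^2(1+\cE_z(y)/(\rho R^2))$. Apply this to $y$ and to $z$, and use $\nm{a-b}^2\le2\nm a^2+2\nm b^2$. \qed

\subsection{Proof of Claim~\ref{cl:inner}}
Write $z=x_k$, $p=p(z)$, $\cE_t=\cE_z(y_t)$ and $d_t=\nm{y_t-y_{t-1}}$. Set
\[
\tilde f_t=f(\cdot;s_t)-\ip{g(z;s_t),\cdot},\qquad \tilde F=F-\ip{\bar g(z),\cdot},\qquad \xi_t=g(y_{t-1};s_t)-g(z;s_t).
\]
The function $\Phi_t$ is $(\mu+3)\rho$-strongly convex, so the stopping rule implies
\[
\Phi_t(y_t)\le\Phi_t(p)-\tfrac{(\mu+3)\rho}2\nm{y_t-p}^2+\eps\nm{y_t-p}.
\]
By Assumption~\ref{as:model}, the function $f_{y_{t-1}}(\cdot;s_t)-\ip{g(z;s_t),\cdot}$ is at most $\tilde f_t(p)+\frac\rho2\nm{y_{t-1}-p}^2$ at $p$. It is at least $\tilde f_t(y_{t-1})-\nm{\xi_t}d_t$ at $y_t$. Weak convexity also gives
\[
\tilde F(y_t)\le\tilde F(y_{t-1})+\sqrt{V(y_t,z)}\,d_t+\tfrac\rho2d_t^2 .
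\]
Combine these inequalities, using $\tilde F+\ip{v_k,\cdot}=F+\ip{w_k,\cdot}$. With $Z_t=(\tilde f_t-\tilde F)(p)-(\tilde f_t-\tilde F)(y_{t-1})$, we get
\begin{align*}
\cE_t\le{}&Z_t+\tfrac{(\mu+2)\rho}2\big(\nm{y_{t-1}-p}^2-\nm{y_t-p}^2\big)\\
&+\Big[(\eps+\nm{w_k})\nm{y_t-p}-\tfrac\rho2\nm{y_t-p}^2\Big]
+\Big[\big(\nm{\xi_t}+\sqrt{V(y_t,z)}\big)d_t-\tfrac{\mu\rho}2d_t^2\Big].
\end{align*}
Maximizing each bracket gives
\begin{equation}\label{eq:onestep}
\cE_t\le Z_t+\tfrac{(\mu+2)\rho}2\big(\nm{y_{t-1}-p}^2-\nm{y_t-p}^2\big)+\delta+\frac{\nm{w_k}^2}\rho+\frac{\nm{\xi_t}^2+V(y_t,z)}{\mu\rho}.
\end{equation}
Claim~\ref{cl:var} with $R=\eps/\rho$ and the choice of $\mu$ give
\begin{equation}\label{eq:absorb}
\frac{V(y_t,z)}{\mu\rho}\le\frac{2\delta+\cE_t+\cG(z)}{20}.
\end{equation}

We first check integrability. The modulus $\omega$ grows at most linearly. Hence \eqref{eq:gap}, \eqref{eq:onestep} and \eqref{eq:absorb} bound $\cE_t$ pathwise by a deterministic multiple of $1+\cG(z)+\cE_{t-1}+\nm{w_k}^2$. Moreover, $\nm{w_k-w_{k-2^l}}\le2\omega(\nm{x_k-x_{k-2^l}})$ and $\cG\le\phi-\inf\phi$. Using \eqref{eq:identity} and the convexity of $\cE_z$, induction bounds all these quantities, and the squared steps, by deterministic multiples of the integrable variable $1+\nm{w_0}^2$.

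Now condition on the history before the inner loop, and let $\bar\cE=q^{-1}\sum_{t=1}^q\E[\cE_t]$. We have $\E[Z_t]=0$, $\E\nm{\xi_t}^2=\E[V(y_{t-1},z)]$ and $V(y_0,z)=0$. Average \eqref{eq:onestep} over $t$, and use \eqref{eq:absorb}, \eqref{eq:gap} and $q=10(\mu+2)$:
\[
\bar\cE\le\frac{\cG(z)}{10}+\delta+\frac{\nm{w_k}^2}{\rho}+\frac{2\delta+\bar\cE+\cG(z)}{10}.
\]
Thus $\bar\cE\le\frac14\cG(z)+2\delta+2\nm{w_k}^2/\rho$. The claim follows from the convexity of $\cE_z$. \qed

\section{Proofs for the Results in Section~\ref{sec:construction}}\label{app:B}
We write $\mathrm{poly}(K)$ for a bound of the form $C(K+1)^C$. Gradients and normal cones refer to the inner products of Section~\ref{sec:construction}.

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
\underline{\textit{The term $U_s$.}} On $Z$ we have $0\le\Psi\le(K+1)(M+2)$. The entries of $\nabla_c\Psi$ are at most $M(K+1)/2$ in absolute value, and each $\xi_I$-component of $\nabla\Psi$ has norm at most $2M+4$. Along a direction $z'=(c',(\xi'_I))$, the derivative of $A_I$ has norm at most $\nm{c'}_I\triangleq(|I|^{-1}\sum_{i\in I}c_i'^2)^{1/2}$. Therefore
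\[
|\nabla^2\Psi(z)[z',z']|\le CM\sum_Ip_I\big(\nm{c'}_I^2+\nm{\xi'_I}^2\big)\le CM(K+1)\nm{z'}^2 .
\]
For $u>0$ and $z=\zeta/u\in Z$, the second derivative of $u^2\Psi(\zeta/u)$ along $(u',\zeta')$ equals
\[
2\Psi(z)u'^2+2u'\ip{\nabla\Psi(z),z'}+\nabla^2\Psi(z)[z',z'],\qquad z'=\zeta'-u'z .
\]
Its gradient tends to $0$ as $u\to0$. Hence $\mathcal P$ has a $\mathrm{poly}(K)$-Lipschitz gradient on the convex set $X$.

We use the dimension-free Whitney theorem \cite{Wells,ALM}. Suppose a function $\varphi$ and a vector field $G$ on a subset of a Hilbert space satisfy
\[
|\varphi(x)-\varphi(y)-\ip{G(y),x-y}|\le H\nm{x-y}^2,\qquad\nm{G(x)-G(y)}\le H\nm{x-y}.
\]
Then $\varphi$ extends to the whole space with a $CH$-Lipschitz gradient that agrees with $G$ on the subset. Fix such an extension of $\mathcal P$; it does not depend on the bases.

By (T3), $U_s$ now has a $\mathrm{poly}(K)$-Lipschitz gradient everywhere. Also $U_s(0)=0$, and $\nabla U_s(0)$ is the coordinate vector of $u_\varnothing$. The cutoff in \eqref{eq:loss} acts at radius $\varrho=\sqrt{(K+3)(T+1)}$, and its first two derivatives are $O(\varrho^{-1})$ and $O(\varrho^{-2})$. On its support, $|U_s|\le\mathrm{poly}(K)\varrho^2$ and $\nm{\nabla U_s}\le\mathrm{poly}(K)\varrho$. The gradient of the second term of \eqref{eq:loss} is thus $\mathrm{poly}(K)$-Lipschitz and bounded by $\mathrm{poly}(K)\sqrt T$.

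\underline{\textit{The term $\Theta_s$.}} Only blocks with $m_j<3$ contribute to $\Gamma(x)+u$ and to its first two derivatives. These blocks have total squared norm at most $3$, and for them $\nm{\nabla m_j}\le2\sqrt3$ and $\nm{\nabla^2m_j}\le2$. Hence the Jacobian $\Gamma'$ is bounded and Lipschitz, with absolute constants. The function $h$ is convex, and $\nabla h$ is the projection onto $3\Bp$. We have $\nm{L_s}\le2\sigma$ and
\begin{equation}\label{eq:gradTheta}
\nabla\Theta_s=(\Lambda\Gamma'-L_s)^*\pi_s-\Lambda\Gamma'^*\nabla h(\Gamma),\qquad \pi_s=\nabla h(\Gamma(x)-L_sx/\Lambda).
\end{equation}
As $\Lambda\le\sigma$, this gradient is bounded by $C\sigma$ and is $C\sigma^2/\Lambda$-Lipschitz. It vanishes at $0$. The function $h(\Gamma-L_s/\Lambda)$ composes a convex $3$-Lipschitz function with a map whose Jacobian is $C$-Lipschitz, so it is $C$-weakly convex. The function $h\circ\Gamma$ has a $C$-Lipschitz gradient. Thus $\Theta_s$ is $C\Lambda$-weakly convex. Since $K\le C\log(T\sigma)$, assertion (i) follows.

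\underline{\textit{The initial gap.}} Write $L_s=\tilde L_s+E_s$, where $(\tilde L_sx)_a=\beta_s(a)\ip{\zeta^c_a,v_a}$. On $X$ we have $\nm{\zeta_a^c}\le u_a$, so Bessel's inequality gives
\begin{equation}\label{eq:noise}
\nm{\tilde L_sx}^2\le T+1,\qquad \E_s\nm{E_sx}^2\le\sigma^2(T+1)/D .
\end{equation}
Assertion (ii) follows from $|\Theta_s|\le3\nm{L_sx}$ and $|U_s|\le\mathrm{poly}(K)\,T$ on $X$. \qed

\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:mult}
Let $\xi\in\Bp$, let $A$ be diagonal, and let $g\ge0$ entrywise. Suppose $A\xi+g-e\in N_{\Bp}(\xi)$, and put $\lambda=\ip{\xi,A\xi+g-e}$. Then $\lambda\ge0$, with $\lambda=0$ if $\nm\xi<1$, and
\[
\sum_{b:\,A_{bb}\ge\lambda}g_b^2\le\nm e^2 .
\]
\end{lemma}
\begin{proof}
The normal vector has the form $\lambda'\xi-\nu$, where $\nu\ge0$, $\ip{\nu,\xi}=0$, $\lambda'\ge0$, and $\lambda'=0$ unless $\nm\xi=1$. Taking the inner product with $\xi$ gives $\lambda'=\lambda$. If $A_{bb}\ge\lambda$, then $0\le g_b=e_b-\nu_b-(A_{bb}-\lambda)\xi_b\le e_b$.
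\end{proof}

\begin{lemma}\label{lem:round}
Let $v\in\mathsf V$ be a unit vector, let $\varsigma\ge W/3$, and let $y\ge0$ with $\nm y\le20$. Suppose that $z\in Z$ satisfies
\[
\nabla_z\big[\Psi(z)+\varsigma\ip{c,v}+\ip{y,\xi_{[n]}}\big]-e\in N_Z(z),\qquad\nm e\le1/200 .
\]
Then $\sum_{b:\,\ip{b,v}\ge1/3}\xi_{[n],b}^2\ge1/2$.
\end{lemma}
\begin{proof}
\underline{\textit{Step 1.}} Let $s_1=\nm v_1-\ip{c,v}$. Test the $c$-component of the hypothesis in the direction $\sign(v)-c$, which has norm at most $2$. This gives $\varsigma s_1\le M(K+1)+2\nm e$, so $s_1\le0.02$.

\underline{\textit{Step 2.}} The $\xi_I$-component reads $MA_I\xi_I+g_I-e_I\in N_{\Bp}(\xi_I)$, where $\sum_Ip_I\nm{e_I}^2\le\nm e^2$. The vector $g_I$ is the sum of $o_I$, of $\xi_{I'}\otimes\xi_{I''}$ if $|I|>1$, and of one further nonnegative vector. That vector is $y$ if $I=[n]$; otherwise it comes from the parent interval and has norm at most $2$. Thus $\nm{g_I}\le22$. Let $\lambda_I$ be the multiplier from Lemma~\ref{lem:mult}, and put
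\[
d_I=1+|I|^{-1}\sum_{i\in I}|c_i|-\ip{\xi_I,A_I\xi_I}\in[0,2].
\]
Call $I$ \emph{good} if $\nm{e_I}<1/2$. For good $I$ we have $\lambda_I>0$, since otherwise $A_I\succeq0$ and Lemma~\ref{lem:mult} would give $1=\nm{o_I}\le\nm{e_I}$. Hence, for good $I$,
\[
\nm{\xi_I}=1\qquad\text{and}\qquad\lambda_I/M\le\ip{\xi_I,A_I\xi_I}+23/M .
\]
If $I=\{i\}$ is good, both entries of $o_I$ exceed $\nm{e_I}$. Then $\lambda_I/M>1+|c_i|$, and so $d_I\le23/M$.

If $I,I',I''$ are good, then $\psi=\xi_{I'}\otimes\xi_{I''}$ is a unit vector with $0\le\psi\le g_I$. Lemma~\ref{lem:mult} and $A_I\preceq2$ give
\[
\tfrac12\ip{\xi_{I'},A_{I'}\xi_{I'}}+\tfrac12\ip{\xi_{I''},A_{I''}\xi_{I''}}=\ip{\psi,A_I\psi}\le\lambda_I/M+2\nm{e_I}^2 .
\]
If one of the intervals is not good, we use $d_I\le2$. In every case,
\[
d_I\le\tfrac12(d_{I'}+d_{I''})+23/M+8\big(\nm{e_I}^2+\nm{e_{I'}}^2+\nm{e_{I''}}^2\big),
\]
where the terms involving halves are absent for singletons. Multiplying by $p_I$ and summing over $I$, we obtain
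\[
d_{[n]}\le23(K+1)/M+24\nm e^2\le1/800 .
\]

\underline{\textit{Step 3.}} The interval $[n]$ is good, so the numbers $\xi_{[n],b}^2$ form a probability distribution. Under it, $s_2(b)=\nm c_1-\ip{b,c}\ge0$ has mean $d_{[n]}$. At least half of the mass therefore has $s_2(b)\le1/400$. Fix such a $b$, and consider the indices with $b_iv_i<0$. Those with $c_i\sign(v_i)\le1/2$ contribute at most $2s_1$ to $\nm v_1$. The others have $|c_i|-b_ic_i>1$, so they form a fraction at most $s_2(b)$ of $[n]$ and contribute at most $\sqrt{s_2(b)}$. By \eqref{eq:khin},
\[
\ip{b,v}\ge\nm v_1-4s_1-2\sqrt{s_2(b)}\ge3^{-1/2}-0.18>1/3.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stat}}
\underline{\textit{Step 1: removing the noise.}} Define $\tilde\Theta_s$ and $\tilde\pi_s$ by replacing $L_s$ with $\tilde L_s$. By \eqref{eq:gradTheta},
\[
\nabla\Theta_s-\nabla\tilde\Theta_s=(\Lambda\Gamma'-L_s)^*(\pi_s-\tilde\pi_s)-E_s^*\tilde\pi_s .
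\]
The first term has norm at most $C\sigma\nm{E_sx}$. Orthonormality of $w_{a,1},\dots,w_{a,D}$ gives
\[
\nm{\E_s[E_s^*\tilde\pi_s]}^2\le\sigma^2D^{-2}\sum_s\nm{\tilde\pi_s}^2\le9\sigma^2/D.
\]
Let $\mathcal U=\E_s[U_s-W\tilde\Theta_s]$. By \eqref{eq:noise}, on $X$,
\[
\nm{\nabla F+\nabla\mathcal U}\le CW\sigma^2\sqrt{T/D}\le CWD^{-1/4}\le\eta.
\]
The last inequality holds for large $C_0$, because $W/\eta\le C\log^3D$. Thus $\nabla\mathcal U(x)-e\in N_X(x)$ for some $e=(e^u_a,e^\zeta_a)_a$ with $\nm e\le2\eta$.

\underline{\textit{Step 2: product coordinates.}} Write $\zeta_a=u_az_a$ with $z_a\in Z$. Denote the $c$-component of $z_a$ by $c_a$, and the entries of its $\xi_{[n]}$-component by $\xi_{a,b}$. The map $(u,z)\mapsto x$ is smooth and sends a product of copies of $\Bp$ and $Z$ into $X$. Hence $\mathcal U-\ip{e,\cdot}$ has nonpositive derivative at $(u,z)$ in every feasible direction of this product.

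Let $t_{s,a}=\beta_s(a)\ip{c_a,v_a}\in[-1,1]$. The vector $\Gamma(x)-\tilde L_sx/\Lambda$ has entries $u_a(\chi(m_{|a|})-t_{s,a}/\Lambda)$. Since $\Lambda\ge2$, its positive part is supported on blocks with $m_j<3$ and has norm at most $\frac32\sqrt3<3$. The same holds for $\Gamma(x)$. At such points $h(y)=\frac12\nm{y_+}^2$, so
\[
\tilde\Theta_s=\sum_au_a^2\,\vartheta(\chi(m_{|a|}),t_{s,a}),\qquad \vartheta(k,t)=\tfrac\Lambda2\big[(k-t/\Lambda)_+^2-k_+^2\big].
\]
On $[-1,1]^2$ we have $|\vartheta|\le\frac32$, $|\partial_k\vartheta|\le1$ and $\partial_t\vartheta(1,t)\le-\frac12$, whatever the value of $\Lambda$.

At fixed $z$, we can therefore write $\partial\mathcal U/\partial u_a=A_au_a+g_a$. Here $g_a\ge0$ collects the derivatives of the first and last terms of $\E_s[U_s]$, and
\[
|A_a-B(2\bar\alpha(a)-1)|\le2\Psi(z_a)+3W+2W\sum_i|\chi'(m_i)|\,\nm{u^i}^2\le CW\le B/100
\]
for large $C_1$. By (T1),
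\begin{equation}\label{eq:Abounds}
A_a\le1.01B\ \text{ always},\qquad A_a\le-0.97B\ \text{ if $a$ is not valid},\qquad A_a>0\ \text{ if $a$ is strictly valid}.
\end{equation}
Explicitly, $g=g^{\to}+g^{\gets}$, where
\[
g^\to_\varnothing=1,\quad g^\to_{(a,b,\theta)}=\bar\gamma(a,b,\theta)u_a\xi_{a,b},\quad
g^\gets_a=\sum_b\xi_{a,b}y_{a,b},\quad y_{a,b}\triangleq\sum_\theta\bar\gamma(a,b,\theta)u_{(a,b,\theta)},
\]
with $y_a=0$ at the leaves. The error in the $u$-coordinates is $e'_a=e_a^u+\ip{e_a^\zeta,z_a}$, and $\nm{e'}\le\sqrt{K+3}\,\nm e\le1/2000$. Lemma~\ref{lem:mult} applies to each block $u^j$; let $\lambda_j$ be its multiplier.

\underline{\textit{Step 3: the front carries valid mass.}} The root is strictly valid and $g_\varnothing\ge1>\nm{e'}$. Lemma~\ref{lem:mult} thus forces $\lambda_0>0$ and $u_\varnothing=1$. Let $j_0$ be the largest index with $m_{j_0}\ge1/2$, and call the nodes of depth at least $j_0$ the \emph{front}. Then $m_{j_0}<3/2$, so $\chi(m_j)=1$ on the front. The blocks $j>j_0$ have total squared norm below $1/2$, so $\lambda_j=0$ for them. Lemma~\ref{lem:mult} and \eqref{eq:Abounds} give
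\begin{equation}\label{eq:small}
\sum_{|a|>j_0,\ a\text{ strictly valid}}g_a^2\le\nm{e'}^2<10^{-6}.
\end{equation}
Call $\sum u_a^2$ the \emph{mass} of a set of nodes, and let $\mu$ be the mass of the valid nodes in the front. By (T3), the restrictions of $g^\to$ and $g^\gets$ to the front have squared norms at most $25/2$ and $5/2$. Summing the multipliers over the front gives
\[
0\le\sum_{j\ge j_0}\lambda_j\le1.01B\mu-0.97B(\tfrac12-\mu)+10 .
\]
Since $B\ge1000$, it follows that $\mu\ge1/5$.

\underline{\textit{Step 4: the front reaches the leaves.}} Suppose the lemma fails. Then the valid front nodes of depth less than $T$ have mass at least $0.1$. By (T3), $\sum_{|a|\ge j_0}\nm{y_a}^2\le5/2$, so front nodes with $\nm{y_a}>20u_a$ have mass at most $0.01$. Nodes with $\nm{e_a^\zeta}>u_a/200$ have mass at most $200^2\nm e^2\le0.01$. Discard both kinds, and the nodes with $u_a=0$. The remaining valid front nodes of depth less than $T$ have mass at least $0.08$.

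For a remaining node $a$, divide the first-order condition in $z_a$ by $u_a^2$. The result is the hypothesis of Lemma~\ref{lem:round} with $v=v_a$, $y=y_a/u_a$, error $e_a^\zeta/u_a$, and
\[
\varsigma=-W\,\E_s[\beta_s(a)\,\partial_t\vartheta(1,t_{s,a})]\ge W\bar\beta(a)/2\ge W/3 .
\]
Hence $\sum_{b:\ip{b,v_a}\ge1/3}\xi_{a,b}^2\ge1/2$. For each such $b$, choose a grid point $\theta$ within $\tau$ of $\ip{b,v_a}\in[\frac13,1]$. By (T2), the child $(a,b,\theta)$ is strictly valid and $g_{(a,b,\theta)}\ge0.99u_a\xi_{a,b}$. Its depth exceeds $j_0$. The left side of \eqref{eq:small} is therefore at least $0.99^2\cdot0.04$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:info}}
Since $Y_{a,s}\ne0$, the data $\mathcal D$ determine $\beta_s$, $\gamma_s$ and $L_s$ for $s\in S$. If $\beta_s=1$ at the parent of $a$, then $\beta_s=1$ at all its ancestors, and $\mathcal D$ determines $\dev_s(a)$. Otherwise $\alpha_s(a)=0$. So $\mathcal D$ determines $\alpha_s$, and hence the losses.

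\underline{\textit{Step 1: the conditional law of a hidden direction.}} For any node $a$, put
\[
S_a=\{s\in S:\beta_s(a)=1\},\qquad \hat v_a=\frac1{|S_a|+\sigma^2}\sum_{s\in S_a}Y_{a,s}.
\]
We have $\ip{v_a,Y_{a,s}}=1$ and $\ip{Y_{a,s},Y_{a,s'}}=1+\sigma^2\mathbf 1\{s=s'\}$. Thus $\hat v_a$ is the orthogonal projection of $v_a$ onto the span of $\{Y_{a,s}:s\in S_a\}$.

Condition on the bases at all nodes other than $a$, which determine $S_a$, and then on $(Y_{a,s})_{s\in S_a}$. This information determines $\mathcal D$, because for $s\notin S_a$ the indicator $\beta_s$ vanishes at $a$ and at all its descendants. By Haar invariance, $v_a-\hat v_a$ is conditionally rotation invariant in a subspace of dimension at least $D+1-N\ge D/2$. Its norm is at most $1$. For every fixed $b\in\{\pm1\}^n$, Chebyshev's inequality and the tower property give
\begin{equation}\label{eq:post}
\mathbb P\big(|\ip{b,v_a-\hat v_a}|>\tau\mid\mathcal D\big)\le2/(D\tau^2).
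\end{equation}

\underline{\textit{Step 2: each level removes many samples.}} Fix a leaf $a=((b_i,\theta_i))_{i\le T}$. Suppose that it is valid and that
\begin{equation}\label{eq:typical}
|\ip{b_i,v_{a_{i-1}}-\hat v_{a_{i-1}}}|\le\tau\qquad(1\le i\le T).
\end{equation}
Fix $i$, write $b=b_i$ and $k=|S_{a_{i-1}}|$, and omit the subscript $a_{i-1}$ from $v$, $\hat v$, $w_s$ and $Y_s$. Since $\theta_i\ge1/4$,
\[
\sum_{s\in S_{a_{i-1}}}\ip{b,Y_s-v}=\sigma^2\ip{b,v}-(k+\sigma^2)\ip{b,v-\hat v}
\ge\sigma^2\big(\tfrac14-(2T+2)\tau\big)-(N+\sigma^2)\tau .
\]
Each $s\in S_{a_i}$ contributes at most $(4T+5)\tau$ to the left side. Let $k_i=|S_{a_{i-1}}\setminus S_{a_i}|$. Since $Y_s-v=\sigma w_s$, Bessel's inequality shows that the other $k_i$ indices contribute at most $\sigma\sqrt{k_i}$ in total. Therefore
\[
\sigma\sqrt{k_i}\ge\frac{\sigma^2}4-(N+\sigma^2)(4T+6)\tau\ge\frac{\sigma^2}4-\frac{2T\sigma^2\cdot10T}{400T^2}=\frac{\sigma^2}5 .
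\]
The sets $S_{a_i}$ decrease with $i$, so $N\ge\sum_ik_i\ge T\sigma^2/25$, contrary to the hypothesis. A valid leaf must thus violate \eqref{eq:typical}. By \eqref{eq:post}, this has conditional probability at most $2T/(D\tau^2)$, which is at most $10^{-3}$ for large $C_0$. \qed

\end{document}
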